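# Premature Separation in Group Orthogonal Matching Pursuit for Logistic Regression

Claude

*Autonomous unpublished manuscript*

## Abstract

Logistic Group Orthogonal Matching Pursuit (Logit-GOMP) refits an unpenalized logistic regression after each selection, so it must stop once the selected groups separate the two classes. We ask whether this happens before all relevant groups have been found. For Gaussian designs we answer the question for every coefficient vector and noise level. Given a sample size that any method needs, Logit-GOMP makes no false selection and picks the groups in essentially decreasing order of norm. It then halts at a point that we determine with the exact constant. For noiseless labels and $s$ equally strong variables among $p$, with $\log p=o(\sqrt s)$, exact recovery has a sharp threshold at $n=(\pi/\sqrt3)s^{3/2}$, although order $s\log p$ observations suffice for noisier labels. We also show that adding Gaussian noise to the design matrix removes the obstruction. The resulting procedure is optimal among all methods, up to a constant factor, for every profile of group norms.

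## 1 Introduction

Greedy methods are a standard way to fit a sparse model when the candidate variables are numerous. In linear regression with a Gaussian design and little noise, Orthogonal Matching Pursuit identifies $s$ variables out of $p$ from order $s\log p$ observations [21, 8]. Lozano, Świrszcz and Abe [14] extended the method to grouped variables and binary responses. They observed that the pseudo-residuals of their procedure, Logit-GOMP, stay in an orthant determined by the labels, and used this to formulate conditions under which no wrong group is selected. They left a probabilistic analysis open.

A logistic pursuit can also fail without selecting a wrong group. If some of the correct groups already separate the classes, the loss can be driven to zero and no residual is left to pursue. We call this *premature separation*. When does it occur, and which groups are lost?

Later analyses of greedy logistic regression bound the loss [7, 2], or prove selection consistency of forward–backward variants under restricted curvature assumptions [12, 18]. The curvature degenerates near separation, so these results do not address the question. Separation itself is well understood for one fixed model. Candès and Sur [5] found its phase transition when the dimension is proportional to $n$; see [17] for other link functions and [6] for finite-sample bounds up to constants. Here the model is chosen from the data, and we must also control the choices made just before separation.

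We show that two sample sizes govern Logit-GOMP. Beyond a constant multiple of the first, all its choices are correct. The second, which we compute with the exact constant, is the size at which premature separation disappears. For strong signals the second can be polynomially larger. For example, when $\log p=o(\sqrt s)$, a logistic model with $s$ coefficients equal to $\pm1$ requires order $s^{3/2}$ observations. If the coefficients shrink to $\pm s^{-1/2}$, order $s\log p$ suffice.

This suggests adding noise on purpose, and we prove that doing so gives an optimal method. The closest guarantees that we know for Gaussian designs are the following. Mazumdar and Sangwan [16] obtain the optimal order for equal coefficients by marginal screening. For a unit coefficient vector with smallest nonzero entry $\mu$, screening uses order $\mu^{-2}\log p$ observations. The Euclidean error bounds of Matsumoto and Mazumdar [15], which nearly match the lower bounds of [11], give exact recovery from $\tilde O(s/\mu)$ noiseless labels. Our bound is at most $O(\sqrt s\,\mu^{-1}\log p)$ in that case. At $\mu=1/s$ it improves on both by a factor $\sqrt s$, up to logarithms.

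## 2 Logit-GOMP on a Gaussian Design

### 2.1 Model Formulation

There are $J$ groups of $d$ variables each, and $p=Jd$. The rows $x_i$ of $X\in\mathbb R^{n\times p}$ are independent $N(0,I_p)$ vectors, and

$$y_i=\mathbf 1\{x_i^T\theta+\tau\xi_i>0\},\qquad \|\theta\|=1,\quad\tau\ge0 .$$

The $\xi_i$ are i.i.d., independent of $X$, with a symmetric log-concave density of variance one. The logistic model with coefficients $\bar\beta$ has logistic $\xi_i$, $\theta=\bar\beta/\|\bar\beta\|$ and $\tau=\pi/(\sqrt3\|\bar\beta\|)$. Gaussian $\xi_i$ give the probit model, and $\tau=0$ gives the noiseless labels of [14, Corollary 1].

A subscript $j$ or $T$ restricts a vector or matrix to a group or a set of groups. Let $S=\{j:\theta_j\ne0\}$ be the set of good groups, with $s=|S|<J$. For $T\subseteq S$, let $\delta_T=\|\theta_{S\setminus T}\|$ be the norm that $T$ omits. Put

$$D=sd,\qquad \ell=d+\log J,\qquad \mu=\min_{j\in S}\|\theta_j\|,\qquad H=\max_{\emptyset\ne R\subseteq S}\frac{|R|}{\|\theta_R\|}.$$

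Then $\max(s,1/\mu)\le H\le\sqrt s/\mu$. With independent standard normal $g,g'$, define

$$f_\delta(t)=\frac{E|g+t(\delta g'+\tau\xi)|^3}{3\sqrt{2\pi}\,t},\qquad \kappa(\delta)=\min_{t>0}f_\delta(t)\quad(\delta>0).$$

The two sample sizes are

$$n_{\rm sel}=\ell\Big(H+\frac{\tau+\tau^2}{\mu^2}\Big),\qquad n_{\rm sep}=\frac{D}{\kappa(\mu)} .$$

The letters $c,C$ denote positive constants, absolute unless stated otherwise, and $\asymp$ denotes equality up to such constants. By standard properties of log-concave laws [13], $\xi$ has density at most 1 and a log-concave distribution function. Also $P(|\xi|>t)\le Ce^{-ct}$ and $P(|\xi|\le t)\ge c\min(t,1)$.

Comparing second and third moments gives

$$f_\delta(t)\asymp\frac{(1+t(\delta+\tau))^3}{t}.\tag{1}$$

Hence $\kappa(\delta)\asymp\delta+\tau$, and the minimizing $t$ has order $1/(\delta+\tau)$. As a function of $(\delta,\tau)$, $\kappa$ is homogeneous of degree one and nondecreasing in each argument. So $\kappa(\lambda\delta)\le\lambda\kappa(\delta)$ for $\lambda\ge1$. If $\tau=0$ or $\xi$ is Gaussian, then $f_\delta(t)=2(1+t^2(\delta^2+\tau^2))^{3/2}/(3\pi t)$, and

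$$\kappa(\delta)=\frac{\sqrt3}{\pi}\sqrt{\delta^2+\tau^2}.\tag{2}$$

### 2.2 The Procedure

Let $A$ have rows $a_i=(2y_i-1)x_i$. We say that $T$ *separates* if $A_Tw$ has all entries positive for some $w$. Almost surely, the logistic fit on $T$ exists exactly when $T$ does not separate [1]. Write $\sigma(t)=1/(1+e^{-t})$, and let $P_j$ project onto the column space of $X_j$.

> Start from $T=\emptyset$ and repeat:
>
> 1. If $T$ separates, return $T$.
> 2. Let $\beta$ be the logistic fit on $T$, and $r=\sigma(X\beta)-y$.
> 3. Choose $j$ maximizing $\chi_j=\sqrt n\,\|P_jr\|/\|r\|$.
> 4. If $\chi_j\le4\sqrt\ell$, return $T$. Otherwise add $j$ to $T$.
>
> **Figure 1:** Logit-GOMP, without intercept.

The selection and refitting steps are those of [14]. Step 1 is implicit there: for a separating set the residual tends to zero along every minimizing sequence, so any fixed stopping precision is met. We have scaled the precision by $\|r\|$. This does not affect our negative results, since a stopping rule can only shorten the path.

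For a nonseparating $T$, put $\rho_i=|r_i|=\sigma(-a_i^T\beta)$. Then

$$0\le\rho_i\le1,\qquad \rho_i\ge\tfrac12\ \text{ if } a_i^T\beta\le0,\qquad A_T^T\rho=0.\tag{3}$$

We also use the raw scores $\chi_j^0=\|X_j^Tr\|/\|r\|=\|A_j^T\rho\|/\|\rho\|$.

The proof of [14, Theorem 3] requires a good group to beat every bad group at every point of the label orthant. In our model, with $n>d$, this has probability at most $s/J$: let the point approach a coordinate axis and use exchangeability of the groups. We instead use the part of the orthant on which $A_T^T\rho=0$.

## 3 Theoretical Analysis

### 3.1 Variable Selection Accuracy

We state the results first and prove them at the end of the subsection.

**Theorem 1.** *For every $\epsilon\in(0,1/2)$ there is a constant $C_\epsilon$ such that, if $J\ge C_\epsilon$ and $n\ge C_\epsilon n_{\rm sel}$, the following hold with probability at least $1-\epsilon$.*

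*(a) Logit-GOMP selects only good groups. It returns either $S$ or a proper subset of $S$ that separates.*

*(b) If $j$ is selected while $j'$ is still unselected, then $\|\theta_{j'}\|\le(1+\epsilon)\|\theta_j\|$.*

*(c) Every $T\subsetneq S$ with $n\kappa(\delta_T)\le(1-\epsilon)D$ separates. No $T\subsetneq S$ with $n\kappa(\delta_T)\ge(1+\epsilon)D$ separates.*

Thus the procedure works down the list of groups until $\kappa(\delta_T)$ falls to $D/n$. With noiseless labels, it halts when the omitted norm falls to $(\pi/\sqrt3)D/n$.

**Corollary 1.** *On the event of Theorem 1, Logit-GOMP returns $S$ if $n\ge(1+\epsilon)n_{\rm sep}$, and a proper subset of $S$ if $n\le(1-2\epsilon)n_{\rm sep}$.*

*Proof.* In the first case no proper subset separates, because $\delta_T\ge\mu$. In the second, suppose that $S$ is returned and $j$ is selected last. By (b), $\|\theta_j\|\le(1+\epsilon)\mu$. Hence $n\kappa(\|\theta_j\|)\le(1+\epsilon)(1-2\epsilon)D\le(1-\epsilon)D$. So $S\setminus\{j\}$ separates, and the procedure would have stopped there. □

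The threshold $n_{\rm sep}$ is therefore sharp whenever $J\to\infty$ and $n_{\rm sep}/n_{\rm sel}\to\infty$.

For example, take $\tau=0$ and groups of equal norm, so that $H=s$, and let $\ell=o(d\sqrt s)$. The threshold is $(\pi/\sqrt3)\,d\,s^{3/2}$. If $s\ell\ll n\ll ds^{3/2}$, apply (c) to the last two sets on the path. With probability tending to one, the number of missed groups is

$$(1+o(1))\,\frac{\pi^2d^2s^3}{3n^2}.$$

**Proof of Theorem 1.** We use three published tools. Below, $G\in\mathbb R^{n\times k}$, $g\in\mathbb R^n$ and $h\in\mathbb R^k$ are independent with standard normal entries, and $\phi$ is the standard normal density.

* **(T1)** Given $N\ge C(k+1)$ independent standard Gaussian points in $\mathbb R^k$, with probability at least $1-e^{-cN}$ every closed halfspace through the origin contains at least $N/4$ of them. This is the Vapnik–Chervonenkis uniform law [22] combined with the bounded differences inequality.
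* **(T2)** For nonempty compact $\mathcal R\subset\mathbb R^n$, let $M_1=\min_{\rho\in\mathcal R}\|G^T\rho\|$ and $M_2=\min_{\rho\in\mathcal R}(\|h\|\|\rho\|-g^T\rho)_+$. Then $P(M_1<t)\le2P(M_2\le t)$. If $\mathcal R$ is convex, also $P(M_1>t)\le2P(M_2\ge t)$ [9, 20].
* **(T3)** If $U$ has density proportional to $\phi$ times a log-concave function, then $Ee^{\lambda(U-EU)}\le e^{\lambda^2/2}$. Indeed, every exponential tilt has variance at most one [4].

The first lemma concerns the orthant and adapts Gordon's escape argument [9]. Its moment bound is needed only in Section 3.2.

**Lemma 1.** *Let $z_1,\dots,z_n\ge0$ be i.i.d. with density at most 2, independent of $G$. Let $\Gamma$ be the least number such that*

$$\|\rho\|\le\Gamma\Big(\frac{\|G^T\rho\|}{\sqrt k}+\frac{n}{k^{3/2}}\,z^T\rho\Big)\quad\text{for all }\rho\ge0 .$$

*Then $P(\Gamma>C)\le Ce^{-ck}$. If $k\ge16$, then $E\Gamma^4\le C$.*

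*Proof.* Put $t=256n/k$. We have

$$Ee^{(g_i-tz_i)_+^2/4}\le1+E\big[e^{g_i^2/4};\,z_i<(g_i)_+/t\big]\le1+2/t .$$

So $\|(g-tz)_+\|\le\sqrt k/4$, except with probability $e^{-k/128}$. On the set $\mathcal R=\{\rho\ge0:\|\rho\|=1,\ tz^T\rho\le\sqrt k/8\}$ this gives $g^T\rho\le3\sqrt k/8$. Also $\|h\|>\sqrt k/2$, except with probability $e^{-ck}$.

Apply (T2) given $z$. With probability at least $1-Ce^{-ck}$, we get $\|G^T\rho\|\ge\sqrt k/8$ throughout $\mathcal R$. Every other nonnegative unit vector has $nk^{-3/2}z^T\rho>1/2048$. This proves the first claim.

For the second, let $I$ index the $\min(n,8)$ smallest $z_i$. Let $\lambda$ be the least singular value of the corresponding rows of $G$. Writing $G_i$ for row $i$, put $\Xi=\max_{i\notin I}(1+\|G_i\|)/z_i$, with an empty maximum equal to zero. Then

$$\|\rho_{I^c}\|\le\Xi\, z^T\rho,\qquad\lambda\|\rho_I\|\le\|G^T\rho\|+\Xi\, z^T\rho .$$

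Therefore $\Gamma\le\sqrt k/\lambda+(1+1/\lambda)\Xi k^{3/2}/n$, where $\lambda$ and $\Xi$ are independent.

The trace of the inverse Gram matrix bounds $\lambda^{-2}$. It is a sum of at most eight inverse chi-square variables with at least nine degrees of freedom, so $E\lambda^{-8}\le C$. Comparison with uniform order statistics gives $Ez_{(i)}^{-8}\le C(n/i)^8$ for $i\ge9$, so $E\Xi^8\le Ck^4n^8$. Thus $E\Gamma^8\le Ck^{16}$. Cauchy–Schwarz and the first claim finish the proof. □

Each row $a_i$ has density $2P(\tau\xi<a^T\theta)$ with respect to $N(0,I_p)$. In particular, its component orthogonal to $\theta$ is standard Gaussian and independent of $Z_i=a_i^T\theta$.

For $\emptyset\ne T\subsetneq S$, write $\delta=\delta_T$, $\gamma=\|\theta_T\|$, $m=|S\setminus T|$, and

$$V=A_T\theta_T/\gamma,\qquad U=A_{S\setminus T}\theta_{S\setminus T}/\delta,\qquad W=\delta V-\gamma U .$$

Let $G$ hold the $k=|T|d-1$ coordinates of the rows of $A_T$ orthogonal to $\theta_T$. Then $Z,W,G$ are independent, $W$ and $G$ are standard Gaussian, and $V=\gamma Z+\delta W$. Both $|V_i|$ and $|Z_i|$ are half-normal. For $T=\emptyset$, put $\gamma=0$, $V=0$ and $U=Z$. Finally, set $\bar\tau=\min(\tau,1)$ and $\eta=\delta+\bar\tau$.

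The next lemma says that a missing good group has a large score for as long as the fit exists, however close $T$ is to separating.

**Lemma 2.** *There is an absolute constant $C_0$ with the following property. Given $L,\epsilon>0$, if $n/n_{\rm sel}$ is large enough, then with probability at least $1-\epsilon$ every $T\subsetneq S$ satisfies:*

*(i) If $n\eta\ge C_0D$, then $T$ does not separate.*

*(ii) If $T$ does not separate, then $\max_{j\in S\setminus T}\chi_j^0\ge L\sqrt\ell$.*

*Proof.* Since $\delta\ge m/H$ and $\delta^2\ge m\mu^2$,

$$n\eta\ \ge\ \frac{n\delta^2}{\delta+\tau+\tau^2}\ \ge\ m\ell\,\frac n{n_{\rm sel}} .\tag{4}$$

Call an event *negligible* if its probability is at most $C\exp(-cm\ell n/n_{\rm sel})$, where $c,C$ may depend on $\epsilon$. There are at most $J^m$ sets with a given $m$. Hence the union of these events over all $T$ has arbitrarily small probability when $n/n_{\rm sel}$ is large. We discard negligible events below. In Steps 1–3, $T$ is nonempty.

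*Step 1: counting errors.* We have $P(V_i>0)\ge P(Z_i>0)/2\ge1/4$, and

$$P(V_i<0)\ge\max\big\{\tfrac12P(Z_i<0),\ P(|Z_i|\le\delta,\,W_i<-1)\big\}\ge c\eta .$$

Suppose $n\eta\ge C_0(k+1)$. Both sign classes of $V$ contain at least $cn\eta$ indices, and (T1) applies to the rows of $G$ in each class.

A predictor on $T$ has margins $w_1V_i+G_i^Tw'$. Using the class on which $w_1V_i\le0$, we see that every predictor has at least $c_1n\eta$ nonpositive margins. This proves (i). By (3), it also gives $\|\rho\|_1\ge c_1n\eta/2$.

*Step 2: a lower bound on the weighted margins.* We claim that, if $T$ does not separate,

$$\sum_i\rho_i|V_i|\ge c_2\sqrt{n\eta^3}\,\|\rho\| .\tag{5}$$

First let $n\eta\ge C_0(k+1)$. By Chernoff's bound, at most $c_1n\eta/4$ of the $|V_i|$ lie below $c_1\eta/8$. So the sum is at least $c_1\eta\|\rho\|_1/16$. Since $\|\rho\|^2\le\|\rho\|_1$, we have $\|\rho\|_1\ge\sqrt{c_1n\eta/2}\,\|\rho\|$, and (5) follows.

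Otherwise $k\ge n\eta/(2C_0)$, because $n\eta$ is large. As $G^T\rho=0$, Lemma 1 with $z_i=|V_i|$ gives (5).

*Step 3: weight on the negative side.* Since $V^T\rho=0$, for any $K\ge2$,

$$\sum_i\rho_i|V_i|\le2K\eta\sum_{V_i\le0}\rho_i+2\|\rho\|\sqrt Q,\qquad Q=\sum_iV_i^2\mathbf 1\{V_i<-K\eta\}.\tag{6}$$

Splitting according to whether $\gamma Z_i\le V_i/2$ gives $Q\le4Q_0+4\delta^2\sum_{i=1}^nQ_i$, where

$$Q_0=\sum_iZ_i^2\mathbf 1\{Z_i<-K\bar\tau/2\},\qquad Q_i=W_i^2\mathbf 1\{|W_i|>K/2,\ \gamma|Z_i|\le\delta|W_i|\}.$$

Write $o_K(1)$ for quantities tending to zero uniformly as $K\to\infty$. The variable $Q_0$ does not depend on $T$, and the tail bounds give $EQ_0\le o_K(1)n\bar\tau^3$. For large $K=K(\epsilon)$, Markov's inequality gives $Q_0\le c_2^2n\bar\tau^3/128$ with probability at least $1-\epsilon/2$.

When $|W_i|\ge1$, we have $P(\gamma|Z_i|\le\delta|W_i|\mid W_i)\le2\delta|W_i|$, because either $\gamma\ge1/2$ or $\delta\ge1/2$. Hence $Ee^{Q_i/4}\le1+o_K(1)\delta$. For large $K$, it follows that $\sum_iQ_i\le c_2^2n\eta/128$ outside a negligible event.

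Therefore $Q\le c_2^2n\eta^3/16$. By (5) and (6),

$$\sum_{V_i\le0}\rho_i\ge c_\epsilon\sqrt{n\eta}\,\|\rho\| .\tag{7}$$

This also holds for $T=\emptyset$, where every $\rho_i=1/2$.

*Step 4: the missing groups.* Condition on $A_T$, which fixes $\rho$. The $U_i$ are independent, with densities proportional to $\phi(u)P(\tau\xi<\gamma V_i+\delta u)$.

The second factor is nondecreasing in $u$, so their means are nonnegative. It is log-concave, so the family has a monotone likelihood ratio and the mean is nonincreasing in $V_i$. At $V_i=0$ the mean is

$$E\big[|g_1|\mathbf 1\{\tau|\xi|<\delta|g_1|\}\big]\ge\frac{c\delta}{\delta+\tau}.$$

Also $\eta/(\delta+\tau)^2\ge1/(4(\delta+\tau+\tau^2))$. By (4) and (7), the conditional mean of $U^T\rho/\|\rho\|$ is therefore at least $c_\epsilon'\sqrt{m\ell n/n_{\rm sel}}$. By (T3), falling below half this bound is negligible. Finally, $U^T\rho/\|\rho\|\le\sqrt m\max_{j\in S\setminus T}\chi_j^0$, which proves (ii). □

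We next locate the separation point. The reduction to a one-dimensional minimum is that of Candès and Sur [5], and $\kappa$ is the small-noise form of their boundary. We need it when $D/n\to0$, simultaneously for all subsets.

**Lemma 3.** *Fix $\epsilon\in(0,1/2)$. Along any sequence of instances with $n/n_{\rm sel}\to\infty$, statement (c) of Theorem 1 holds with probability tending to one.*

*Proof.* Enlarge $C_0$ so that $n\eta\ge C_0D$ implies $n\kappa(\delta)\ge D$. Lemma 2(i) handles those sets.

For each remaining set, $1\le m\le H\delta\le C_0HD/n=o(D/\ell)$. We may assume that such sets exist. Then $D\to\infty$, there are $e^{o(D)}$ of them, and each has $k=(1-o(1))D$. Since $D/n\to0$, they also have $\gamma\to1$ and $\eta=\delta+\tau$.

By Gordan's alternative, $T$ fails to separate exactly when some probability vector $\rho$ satisfies $V^T\rho=0$ and $G^T\rho=0$. The cone $\{\rho\ge0:V^T\rho=0\}$ has polar $\mathbb RV+\mathbb R^n_-$. So the squared norm of the projection of $g$ on this cone is $\min_{t\in\mathbb R}F(t)$, where

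$$F(t)=\|(g-tV)_+\|^2 .$$

Apply (T2) to the probability vectors in the cone, and let the level in (T2) decrease to zero. This gives

$$\begin{aligned}P(T\text{ does not separate}\mid Z)&\le2P(\min F\ge\|h\|^2\mid Z),\\ P(T\text{ separates}\mid Z)&\le2P(\min F<\|h\|^2\mid Z).\end{aligned}\tag{8}$$

Both bounds also hold when the cone is $\{0\}$.

We now approximate $F$. Measure $t$ in units of $n/D$. In these units the functions $nf_\delta/D$ are uniformly Lipschitz on compact subsets of $(0,\infty)$. We use the following elementary fact twice: a convex function close to a Lipschitz function on a fine regular grid is uniformly close to it on a slightly smaller interval.

Put $\psi(v)=E(g_1-v)_+^2$ and $\Psi(t)=\sum_i\psi(tZ_i)$. For $t$ of order $n/D$, the product $t\tau$ is bounded. Using $|\phi(v/t)-\phi(0)|\le v^2/t^2$,

$$E\Psi(t)=\frac{2n}t\,E\int_{t\tau\xi}^\infty\phi(v/t)\psi(v)\,dv=nf_0(t)+o(D).$$

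The same integral with $\psi^2$ gives $\operatorname{Var}\Psi(t)=O(D)$. By Chebyshev's inequality and convexity, $\Psi=nf_0+o(D)$ uniformly on any fixed compact range, with probability tending to one. This event depends on $Z$ alone and is common to all $T$. Fix such a $Z$.

Let $\omega=\sqrt{1+t^2\delta^2}$, which is bounded. Then $\sqrt{F(t)}$ is an $\omega$-Lipschitz function of the standard Gaussian vector $(g-t\delta W)/\omega$. Since $\omega^2f_0(t/\omega)=f_\delta(t)$,

$$E[F(t)\mid Z]=\omega^2\Psi(t\gamma/\omega)=nf_\delta(t)+o(D).$$

Fix a large constant $M$ and let $I=[n/(MD),Mn/D]$. Gaussian concentration on a grid, followed by convexity, gives

$$\sup_{t\in I}|F(t)-nf_\delta(t)|\le\epsilon D/2,\qquad\big|\|h\|^2-D\big|\le\epsilon D/4,$$

except with conditional probability $e^{-c_\epsilon D}$.

Suppose $n\kappa(\delta)\ge(1+\epsilon)D$. Then $\eta\asymp D/n$. By (1), $nf_\delta$ is at most $CD$ at $n/D$ and at least $cMD$ at both ends of $I$. So the convex function $F$ attains its minimum in $I$, and $\min F\ge(1+\epsilon/2)D>\|h\|^2$.

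Suppose instead $n\kappa(\delta)\le(1-\epsilon)D$. A minimizer of $f_\delta$ lies in $I$ or to its right. In the latter case, (1) gives $nf_\delta(Mn/D)\le CD/M\le D/2$. In both cases $\min F\le(1-\epsilon/2)D<\|h\|^2$.

Summing (8) over the $e^{o(D)}$ sets proves the lemma. □

Lemma 3 gives (c), and it remains to prove (a) and (b). With probability at least $1-2/J$, all singular values of all blocks $X_j$ lie within $\sqrt{5\ell}$ of $\sqrt n$ [22]. For large $C_\epsilon$, this gives $|\chi_j^0-\chi_j|\le\epsilon\chi_j/5$ for every group and residual.

We compare groups in pairs, adapting the auxiliary-run argument of Tropp and Gilbert [21]. Fix $j,j'$ with $\|\theta_{j'}\|>\|\theta_j\|$, and run the procedure with both groups withheld. Its vectors $\rho$ depend only on the other columns of $A$. Those columns are independent of the standard Gaussian component of $A_{\{j,j'\}}$ orthogonal to $\theta_{\{j,j'\}}$. Hence at each step

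$$A_{\{j,j'\}}^T\rho/\|\rho\|=\alpha\,\theta_{\{j,j'\}}+e$$

for a scalar $\alpha$, and $\|e\|\le\sqrt{2d}+\sqrt{8\log J}\le4\sqrt\ell$ except with probability $J^{-4}$. With probability at least $1-1/J$, this holds for all pairs and the first $s$ steps. The actual run agrees with the auxiliary run until it selects $j$ or $j'$.

Apply Lemma 2 with $L=30/\epsilon$ and failure probability $\epsilon/3$. Suppose the run has reached a nonseparating $T\subsetneq S$. It does not stop, and the group $j$ that it selects has $\chi_j^0\ge24\sqrt\ell/\epsilon$. Every $j'$ has $\chi^0_{j'}\le(1+\epsilon/2)\chi_j^0$. If an unselected $j'$ had $\|\theta_{j'}\|>(1+\epsilon)\|\theta_j\|$, then

$$(1+\epsilon)(\chi_j^0-4\sqrt\ell)\le|\alpha|\|\theta_{j'}\|\le(1+\epsilon/2)\chi_j^0+4\sqrt\ell .$$

This forces $\chi_j^0\le20\sqrt\ell/\epsilon$, a contradiction. So (b) holds at this step. In particular $j$ is good, and the argument continues by induction.

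If the run reaches $S$ and $S$ does not separate, then $\rho$ is independent of the bad blocks of $A$. With probability at least $1-1/J$, their raw scores are all at most $\sqrt{5\ell}$, and the procedure stops. For large $C_\epsilon$, the failure probabilities sum to at most $\epsilon$. □

### 3.2 Optimal Selection by Perturbing the Design

Label noise lowers $n_{\rm sep}$. We cannot add noise before the labels are formed, but perturbing the covariates has the same effect. Training on noisy inputs is a classical form of regularization [3], and Theorem 1 tells us how much noise to use.

**Theorem 2.** *Let $X'$ be an independent standard Gaussian matrix, and set*

$$\nu=3D/n,\qquad\tilde X=(X+\nu X')/\sqrt{1+\nu^2}.$$

*For every $\epsilon\in(0,1/2)$ there is $C_\epsilon$ such that, if $J\ge C_\epsilon$ and*

$$n\ge C_\epsilon\big(n_{\rm sel}+\sqrt{D\ell}/\mu\big),$$

*then Logit-GOMP applied to $(\tilde X,y)$ returns $S$ with probability at least $1-\epsilon$.*

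An upper bound on $s$ that is correct within a constant factor suffices to choose $\nu$.

No method does better, even if it is told the nonzero blocks approximately and only has to locate them. Let $\mathcal B(\theta)$ consist of the vectors obtained by moving each nonzero block of $\theta$ by at most $\mu/2$ and then permuting the groups. We generate labels from these vectors with the same noise $\tau\xi$. After normalization, $H,\mu,\tau$ change by bounded factors, so Theorem 2 holds uniformly on this class.

**Theorem 3.** *Suppose that the labels are logistic or noiseless, $J\ge s^2$, and $\log J\ge Cd$. If*

$$n\le c\big(n_{\rm sel}+\sqrt{D\ell}/\mu\big),$$

*then every estimator of the support errs with probability at least $1/2$ on some member of $\mathcal B(\theta)$. If $n\le cn_{\rm sel}$, this already holds among the group permutations of $\theta$.*

Let $n^*$ be the least integer such that unperturbed Logit-GOMP returns $S$ with probability at least $3/4$ for every $n\ge n^*$.

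**Corollary 2.** *Under the assumptions of Theorem 3 on the labels and on $J$, every $\theta$ and $\tau$ satisfy*

$$n^*\asymp n_{\rm sel}+\frac{D}{\mu+\tau}.$$

*Proof.* The success probability is invariant under group permutations, so Theorem 3 gives $n^*\ge cn_{\rm sel}$. Corollary 1 with $\epsilon=1/4$ gives the upper bound. It also gives $n^*\ge cn_{\rm sep}$ when $n_{\rm sep}$ exceeds a large multiple of $n_{\rm sel}$. □

**Proof of Theorem 2.** The vector $x_i''=(\nu x_i-x_i')/\sqrt{1+\nu^2}$ is standard Gaussian and independent of $\tilde x_i$. Moreover,

$$y_i=\mathbf 1\big\{\tilde x_i^T\theta+\nu\,\theta^Tx_i''+\sqrt{1+\nu^2}\,\tau\xi_i>0\big\}.$$

The new noise is symmetric and log-concave, so Theorem 1 applies. Since $\nu\le1$, the new value of $n_{\rm sel}$ is at most

$$C(n_{\rm sel}+\nu\ell/\mu^2)\le C'(n_{\rm sel}+\sqrt{D\ell}/\mu).$$

By Jensen's inequality and (2), the new value of $\kappa(\mu)$ is at least $\sqrt3\nu/\pi>3D/(2n)$. Apply Corollary 1. □

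**Proof of Theorem 3.** We use Fano's inequality. If the support is uniform on $M\ge16$ possibilities and its mutual information with the data is at most $\frac14\log M$, the error probability is at least $1/2$. The information is at most the average Kullback–Leibler divergence to any fixed law.

Here $\ell\asymp\log J$, and it suffices to treat the three terms of the bound separately. The first two arguments are of a standard type; compare [19, 11].

*The term $H\ell$.* Let $R$ attain $H$, and put $m=|R|$, $T=S\setminus R$ and $\delta=m/H$. Keep $\theta_T$ fixed. Place the other blocks, in a fixed order, on a random $m$-subset of the remaining positions. Then $\log M\ge m\log(J/s)\ge\frac m2\log J$.

Reveal $\xi$, and put $o_i=x_{i,T}^T\theta_T+\tau\xi_i$. The information is at most the sum of the conditional entropies of $y_i$ given $o_i$. Given $o_i$, the label is Bernoulli with parameter $\Phi(o_i/\delta)$, where $\Phi$ is the normal distribution function. If $\delta\le1/2$, then $o_i$ has bounded density, and integration bounds this entropy by $C\delta$. For $\delta>1/2$ that bound is trivial. The information is thus at most $Cnm/H$, as required.

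*The noise term.* Move only a weakest block, uniformly among $M=J-s+1\ge\sqrt J$ positions. Compare with the law in which that block is deleted, and put $\tau_0=\sqrt3\tau/\pi$. For logits $t_1,t_0$, the symmetrized Bernoulli divergence is $(t_1-t_0)(\sigma(t_1)-\sigma(t_0))$. Gaussian integration by parts then bounds the information by

$$n(\mu/\tau_0)^2E\sigma'(g_1/\tau_0)\le\frac{Cn\mu^2}{\tau+\tau^2}.$$

*The term $\sqrt{D\ell}/\mu$.* Again place a weakest block at random. Let $T$ be the other good groups, which contain $q=D-d$ variables. If $q\le16$, this term is at most $CH\ell$. So assume $q\ge17$, which implies $q\ge D/2$.

Replace $\theta_T$ by $w=\theta_T+b\zeta$, where $b=\mu/(2\sqrt d)$ and $\zeta$ has independent coordinates with density proportional to $(1-t^2)_+^6$. The resulting vector lies in $\mathcal B(\theta)$. Write $\Pi$ for the density of $w$.

Reveal $\xi$. The labels record the signs of $X_Tw+o$, where $o=\mu v+\tau\xi$ and $v\sim N(0,I_n)$ comes from the relocated block. Given $X_T$ and $o$, their likelihood is

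$$\mathcal L_y(o)=\int_{\mathcal K}\Pi(w')\,dw',\qquad\mathcal K=\{w':(2y_i-1)(x_{i,T}^Tw'+o_i)>0\ \text{ for all }i\}.$$

This function is Lipschitz in $o$, hence differentiable almost everywhere. Define

$$\rho_i=(2y_i-1)\,\partial_i\log\mathcal L_y(o)\ge0 .$$

Compare with the law that keeps the distribution of $(X,\xi)$ and draws the labels from $E_v\mathcal L_y(\mu v+\tau\xi)$. This law does not depend on the position of the block. The Gaussian logarithmic Sobolev inequality [10] states that $\operatorname{Ent}F\le\frac12E[\|\nabla F\|^2/F]$. It bounds the information by

$$E\sum_y\operatorname{Ent}_v\mathcal L_y(\mu v+\tau\xi)\le\tfrac12\mu^2E\|\rho\|^2.\tag{9}$$

We bound $\rho$ by Lemma 1. Translating $\mathcal K$, and dilating it about the true $w$, gives

$$\begin{aligned}\mathcal L_y(o+X_Tu)&=\int_{\mathcal K}\Pi(w'-u)\,dw',\\ \mathcal L_y\big(o+t(X_Tw+o)\big)&=(1+t)^q\int_{\mathcal K}\Pi\big(w'+t(w'-w)\big)\,dw'.\end{aligned}$$

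Let $B$ be the posterior mean of $\|\nabla\log\Pi\|$ given $(X_T,o,y)$, and put $z_i=|x_{i,T}^Tw+o_i|$. Differentiating at $u=0$ and $t=0$ yields

$$\|A_T^T\rho\|\le B,\qquad z^T\rho\le q+2b\sqrt q\,B .$$

By Jensen's inequality, $EB^4\le E\|\nabla\log\Pi(w)\|^4\le Cq^2/b^4$.

Given $w$, the components of the rows of $A_T$ orthogonal to $w$ form a standard Gaussian matrix with $k=q-1$ columns, independent of $z$. The $z_i$ are i.i.d. with density at most 2, since the coefficient vector has norm at least $1/2$. Lemma 1 and Cauchy–Schwarz give

$$E\|\rho\|^2\le C(b^{-2}+n^2/q).$$

By (9), the information is at most $C(d+n^2\mu^2/D)$. This is below $\frac18\log J$ when $\log J$ is a large multiple of $d$ and $n\le c\sqrt{D\ell}/\mu$. □

## 4 Concluding Remarks and Perspectives

On Gaussian designs with many strong coefficients, the sample size that Logit-GOMP needs is set by the existence of its refit. Between $n_{\rm sel}$ and $n_{\rm sep}$ it returns a model that contains only correct groups and classifies the training data perfectly, yet omits the weakest groups. A calibrated perturbation of the design recovers them at the optimal order of sample size.

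Our analysis assumes isotropic Gaussian covariates, equal group sizes and no intercept. It determines the exact constant in $n_{\rm sep}$, but only the order of $n_{\rm sel}$, and we have not tested how quickly the threshold appears in simulations. It would also be useful to know whether continuing past separation, with maximum-margin dual weights as residuals, achieves the bound of Theorem 2 without knowledge of $s$.
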